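\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,enumitem,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\sat}{\sigma^{\infty}}
\DeclareMathOperator*{\esssup}{ess\,sup}

\title{Mean-field heavy ball dynamics:\\ Global optimality without assuming convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wide neural networks trained by the heavy ball method are described by a mean-field differential equation. Wu, Kungurtsev and Mondelli proved that, for three layers, its solution reaches the minimum risk provided that the weights converge and a gradient vanishes uniformly over the neurons. They asked whether this hypothesis can be relaxed. We remove it in two settings, for networks with two or three layers and a sigmoidal first layer, with or without momentum. \emph{(i)} On a finite training set, with a fully supported (e.g., Gaussian) first layer, every trajectory that is bounded in $L^p$ for some $p>4$ converges to a global minimizer. In regression, the convergence is exponential for almost all labels. \emph{(ii)} For a general data distribution, suppose that an arbitrarily small fraction of the first layer is initialized with heavy tails. Then two-layer networks reach the Bayes risk with no hypothesis on the trajectory, and three-layer networks do so if their upper layers are bounded in $L^2$. An example shows that, for three layers, boundedness cannot simply be dropped. The main tools are a Kurdyka--\L ojasiewicz inequality at infinite width and a monotonicity formula for individual neurons.
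\end{abstract}

\section{Introduction}

Gradient methods with momentum routinely fit wide neural networks, although the risk is not convex in the weights. In the mean-field regime \cite{MMN,CB}, this can be studied through a deterministic equation that describes training at infinite width. For the stochastic heavy ball method, Wu, Kungurtsev and Mondelli \cite{WKM} constructed this equation for two and three layers, bounded its distance from finite-width training, and proved global convergence for three layers \cite[Theorem 7.2]{WKM}.

Their global convergence theorem is conditional. Its hypothesis (C3) requires that every layer converges, that the limit of the last layer is nonzero, and that the gradient of the middle layer tends to zero uniformly over the first-layer neurons. Whether (C3) can be relaxed is left there as an open question. The difficulty is not specific to momentum. From Chizat and Bach \cite{CB} to the recent work of Petit, Poon and Peyr\'e \cite{PPP}, the general theorems on the noiseless gradient flow state that the limit is optimal \emph{if} there is a limit.

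In this paper we prove global optimality without assuming convergence. All results hold both for the heavy ball dynamics and for the gradient flow, with every layer trained and with no noise or regularization.

\begin{enumerate}
\item On a finite training set, a trajectory that is bounded in $L^p$, $p>4$, has finite length and converges to a global minimizer. Every part of (C3) thus becomes a conclusion. In regression, the risk decays exponentially for almost all labels (Theorem \ref{thm:finite}).

\item To this end, we prove a Kurdyka--\L ojasiewicz inequality for networks of infinite width (Proposition \ref{prop:KL}). We also show, for general data, that a bounded trajectory of finite length is asymptotically optimal, with no Morse--Sard or uniform gradient condition (Proposition \ref{prop:escape}).

\item For general data and an initialization with a heavy-tailed component, two-layer networks reach the Bayes risk unconditionally. For three layers, an $L^2$ bound on the two upper layers suffices (Theorem \ref{thm:heavy}).

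\item For three layers, some hypothesis on the trajectory is necessary: the theorem of \cite{WKM} is false if (C3) is deleted (Proposition \ref{prop:example}).
\end{enumerate}

These gains have a price. We need a first activation that saturates, and either finitely many data points or heavy tails. The case of a Gaussian initialization with a general data distribution is not settled here.

\textbf{Organization of the paper.} Section \ref{sec:related} reviews earlier work and Section \ref{sec:setup} fixes the setting. Section \ref{sec:finite} treats finite training sets, and Section \ref{sec:heavy} treats general distributions. Section \ref{sec:discussion} lists what remains open. The detailed proofs are in the appendix.

\section{Related work}\label{sec:related}

\textbf{Global convergence for two-layer networks.} Chizat and Bach \cite{CB} showed that the mean-field gradient flow cannot converge to a non-minimizer, because a set of neurons would then escape to infinity. Our Proposition \ref{prop:escape} rests on the same principle. Wojtowytsch \cite{Woj} gave a necessary and sufficient condition on the trajectory for ReLU networks. Petit, Poon and Peyr\'e \cite{PPP} corrected and extended the escape argument; they assume convergence in Wasserstein distance, together with regular-value or non-degeneracy conditions. Rates are known locally for ReLU networks \cite{CCCF} and globally for linear networks \cite{ZP}. With added noise, the dynamics converges to the minimizer of a regularized risk, both without momentum \cite{MMN} and with it \cite{KCH}.

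\textbf{Global convergence for multi-layer networks.} The theorem of \cite{WKM} adapts to momentum a result of Pham and Nguyen \cite{PN}, which has an analogous convergence hypothesis. For the gradient flow, the uniform gradient condition can be exchanged for Morse--Sard conditions \cite{NP}, but convergence is still assumed. We borrow from \cite{PN} the idea of excluding a vanishing last layer by comparison with the risk of the zero predictor. Chen, Vanden-Eijnden and Bruna \cite{CVB} prove a linear rate on finite data for a three-layer model whose first layer is frozen.

\textbf{\L ojasiewicz inequalities.} In finite dimension, bounded gradient trajectories of a definable function converge to critical points \cite{Kur}. The same holds with momentum \cite{HJ,BBJ}, and Kranz et al.\ \cite{KGDJ} apply this theory to networks of finite width. At infinite width, Isobe \cite{Iso} uses a \L ojasiewicz--Simon inequality in a continuous-depth model, while Huan and Yuan \cite{HY} take such an inequality as an assumption. Our proof combines Kurdyka's curve of nearly minimal gradients with a Carath\'eodory reduction. Such reductions are a familiar way of finding sparse minimizers \cite{Bach}; ours must also preserve the norm of the gradient, and it must pass through a middle layer.

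\section{Problem setup}\label{sec:setup}

\subsection{Network architecture}

We work directly with the mean-field limit, in the neuronal embedding form of \cite{NP,WKM}. The neurons of the two hidden layers are indexed by probability spaces $(\Omega_1,\PP_1)$ and $(\Omega_2,\PP_2)$, with expectations $\E_1$ and $\E_2$. A three-layer network is a triple $W=(w_1,w_2,w_3)$ of measurable functions $w_1:\Omega_1\to\R^D$, $w_2:\Omega_1\times\Omega_2\to\R$, $w_3:\Omega_2\to\R$. It computes
\[
H(x,c_2)=\E_1\big[w_2(\cdot,c_2)\,\sigma_1(w_1^Tx)\big],\qquad f(x)=\E_2\big[w_3\,\sigma_2(H(x,\cdot))\big].
\]
We set $\|W\|_p^p=\E_1|w_1|^p+\E_1\E_2|w_2|^p+\E_2|w_3|^p$.

A two-layer network is the case in which $\Omega_2$ is a single point, $\sigma_2$ is the identity and $w_3\equiv1$ is not trained. The third component is then omitted from $W$ and from the gradient. Statements cover both depths unless we say otherwise.

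\subsection{Training dynamics}

Let $(x,y)\sim\cD$, with input marginal $\cD_x$. The risk is $\cR(W)=\E R(y,f(x))$. We write $\cR^*$ for the infimum of the risk over all measurable predictors, and $\cR_0=\E R(y,0)$. The backward pass is
\[
e(x)=\E[\partial_2R(y,f(x))\mid x],\qquad \delta(x,c_2)=e(x)\,w_3(c_2)\,\sigma_2'(H(x,c_2)),\qquad B(x,c_1)=\E_2[w_2(c_1,\cdot)\,\delta(x,\cdot)].
\]
The $L^2$ gradient $G=G(W)$ of $\cR$ has components
\[
G_1=\E_x[B\,\sigma_1'(w_1^Tx)\,x],\qquad G_2=\E_x[\delta\,\sigma_1(w_1^Tx)],\qquad G_3=\E_x[e\,\sigma_2(H)].
\]
Given $\gamma>0$ and $\tau\in\{0,1\}$, we study
\begin{equation}\label{eq:ode}
\tau\ddot W+\gamma\dot W=-G(W),\qquad \tau\dot W(0)=0 .
\end{equation}
For $\tau=1$ this is the mean-field ODE of \cite{WKM}, and for $\tau=0$ it is the gradient flow. Under the assumptions below it has a unique global solution (Appendix \ref{app:apriori}). A subscript $t$, as in $f_t$ or $\delta_t$, denotes evaluation at $W(t)$.

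\subsection{Assumptions}

\begin{assumption}\label{ass:main}
There is a constant $K\ge1$ such that the following hold.
\begin{enumerate}[label=(A\arabic*)]
\item (Regularity) The activation $\sigma_1$ and its first two derivatives are bounded by $K$. For three layers, the same holds for $\sigma_2$, and $\sigma_2'$ never vanishes. The inputs satisfy $|x|\le K$. The loss is nonnegative and $\cR_0<\infty$. Each $R(y,\cdot)$ is convex, with a $K$-bounded and $K$-Lipschitz derivative.
\item (Initialization) We have $|w_2(0)|,|w_3(0)|\le K$, and the law $\rho$ of $w_1(0)$ has full support. For three layers, $w_3(0)$ is not almost surely zero and $\cR(W(0))\le\cR_0$.
\item (Saturation) The activation $\sigma_1$ has limits $\sigma_+\ne\sigma_-$ at $\pm\infty$. Either the last coordinate of $x$ equals $1$, or $x$ takes finitely many nonzero values, no two of them parallel.
\end{enumerate}
\end{assumption}

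Condition (A1) and the first sentence of (A2) are essentially those of \cite{WKM}. The rest of (A2) holds for their i.i.d.\ initialization whenever $w_3(0)$ is centered and nonzero: then $H(x,\cdot)$ is initially almost surely constant, so $f_0=0$. We do not otherwise use independence. Condition (A3) takes the place of their universal approximation assumption, and it implies that assumption. It holds for $\tanh$ or the logistic function whenever the first layer has a bias.

\section{Global convergence on a finite training set}\label{sec:finite}

In this section we add an assumption that can be checked before training.

\begin{assumption}\label{ass:tame}
The distribution $\cD$ has finite support, with distinct inputs $x_1,\dots,x_N$. The functions $\sigma_1$, $\sigma_2$ and $R(y,\cdot)$ are definable in a common o-minimal expansion of the real field.
\end{assumption}

By Wilkie's theorem \cite{Wil}, this covers the $\tanh$ and logistic activations and the Huber and logistic losses, which are the examples given in \cite{WKM}.

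\begin{theorem}\label{thm:finite}
Let Assumptions \ref{ass:main} and \ref{ass:tame} hold. Suppose that the solution of \eqref{eq:ode} satisfies
\begin{equation}\label{eq:bounded}
\sup_{t\ge0}\|W(t)\|_p<\infty\qquad\text{for some }p>4 .
\end{equation}
Then the following hold.
\begin{enumerate}[label=(\roman*)]
\item We have $\int_0^\infty\|\dot W\|_2\,dt<\infty$. In particular, $W(t)$ has a limit $W(\infty)$ in $L^2$.
\item We have $\lim_{t\to\infty}\cR(W(t))=\cR(W(\infty))=\cR^*$.
\item Suppose that each $x_i$ has a single label $y_i$ and that $R$ is a Huber loss. If $(y_1,\dots,y_N)$ lies outside a Lebesgue-null set, which depends only on the inputs and the activations, then $\cR(W(t))\le Ce^{-\lambda t}$ for some $C,\lambda>0$.
\end{enumerate}
\end{theorem}

Thus training can fail only if the weights blow up. A bounded trajectory can neither wander forever nor stop at a spurious critical point. No relation between $N$ and $D$ is needed, and neither is a small initial risk.

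Part (iii) has a converse: if $w_1(0)\in L^p$ and the Huber risk decays exponentially, then \eqref{eq:bounded} holds. For a Gaussian first layer and almost all labels, \eqref{eq:bounded} is therefore \emph{equivalent} to exponential convergence. The square loss is covered too. Indeed, the risk never exceeds its initial value, so for a large Huber threshold the trajectory never leaves the quadratic region.

The proof is in Appendix \ref{app:finite} and rests on two propositions. The first concerns only the landscape, and it is uniform over the index spaces $\Omega_1,\Omega_2$.

\begin{proposition}\label{prop:KL}
Let (A1) and Assumption \ref{ass:tame} hold, and fix $p>4$, $M<\infty$ and $\ell\in\R$. There are $s_0>0$ and a non-increasing integrable function $h:(0,s_0)\to(0,\infty)$ such that
\[
h\big(\cR(W)-\ell\big)\,\|G(W)\|_{4/3}\ge1\qquad\text{whenever }\|W\|_p\le M\text{ and }0<\cR(W)-\ell<s_0 .
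\]
\end{proposition}

The idea is to replace $W$ by a network with $O(N^2)$ neurons of unequal masses that has the same predictions and the same gradient norm. The finite-dimensional inequality does not apply directly, since $G$ contains no derivatives in the masses and the masses may tend to zero. We trade a change in the mass of a neuron for a rescaling of its outgoing weights, and the moment bound makes the total cost finite. We use the $L^{4/3}$ norm because $G$ is Lipschitz from $L^2$ to $L^{4/3}$ on bounded sets of $L^4$, which is what is needed to handle momentum.

\begin{proposition}\label{prop:escape}
Let Assumption \ref{ass:main} hold, with $\cD$ not necessarily finite. If $\sup_t(\|w_2(t)\|_4+\|w_3(t)\|_4)<\infty$ and $\int_0^\infty\|\dot W\|_2\,dt<\infty$, then $\cR(W(t))\to\cR(W(\infty))=\cR^*$.
\end{proposition}

Here is a sketch. Along a trajectory of finite length, a monotonicity formula shows that a neuron which has dissipated energy at a linear rate up to a late time must keep doing so. Neurons initialized far from the origin stay saturated for as long as we wish. If the limit were not optimal, some of them would dissipate at a linear rate, and the total dissipation would be infinite.

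In \cite{WKM}, this step is replaced by the hypothesis that $\esssup_{c_1}\E_2|G_2|\to0$. We derive a time-averaged version of it in \eqref{eq:avg}. Once Theorem \ref{thm:finite} is proved, all of (C3) follows: the weighted $L^1$ convergence by H\"older's inequality, the gradient condition from $e_t\to0$, and $w_3(\infty)\ne0$ from Lemma \ref{lem:nondeg}. We do not claim that (C3) implies \eqref{eq:bounded}.

Finally, we show that the hypothesis on the trajectory cannot be deleted.

\begin{proposition}\label{prop:example}
There is a three-layer problem that satisfies Assumptions \ref{ass:main} and \ref{ass:tame} for every fully supported $\rho$, and for which $\cR(W(t))\ge\cR^*+1/8$ for all $t$. If $\rho$ is Gaussian, it satisfies every assumption of \cite[Theorem 7.2]{WKM} except (C3).
\end{proposition}

\begin{proof}
Take the inputs $(1,1)$ and $(-1,1)$, with labels $1$ and $-1$ and probabilities $3/4$ and $1/4$. Let $\sigma_1=\tanh$, let $\sigma_2$ be the logistic function, and use the Huber loss that equals $r^2/2$ for residuals $|r|\le2$. Set $w_2(0)=0$ and $w_3(0)=1$. Then $\cR^*=0$ and $\cR(W(0))=3/8<1/2=\cR_0$. By uniqueness, the solution does not depend on $c_2$. Hence $f_t=w_3\sigma_2(H)$ has the same sign at both inputs, and one of them incurs a loss of at least $1/2$.
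\end{proof}

\section{Global convergence for general data distributions}\label{sec:heavy}

For a general distribution, the Bayes risk need not be attained by any network. This happens, for instance, for the logistic loss with noiseless labels. A theorem that identifies a limit of the weights as a minimizer cannot apply to such problems. The first part of the next result does apply to them.

\begin{theorem}\label{thm:heavy}
Let Assumption \ref{ass:main} hold. Suppose that $\rho\ge\alpha\bar\rho$, where $\alpha>0$ and $\bar\rho$ is an orthogonally invariant probability measure with $\int|u|\,d\bar\rho(u)=\infty$.
\begin{enumerate}[label=(\roman*)]
\item For two layers, $\cR(W(t))\to\cR^*$.
\item For three layers, $\cR(W(t))\to\cR^*$ provided that $\sup_t(\|w_2(t)\|_2+\|w_3(t)\|_2)<\infty$.
\end{enumerate}
\end{theorem}

For example, $\rho$ can be a Gaussian mixed with an arbitrarily small proportion of a multivariate Cauchy law. In (ii) the first layer is free to diverge, and Proposition \ref{prop:example} shows that the proviso cannot be dropped.

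The proof is in Appendix \ref{app:heavy}. A neuron that starts at distance $T$ from the origin must dissipate energy of order $T$ to change direction by time $T$. The dissipation has a finite mean over the neurons, whereas the initial distance does not. Hence, for suitable large $T$, every direction contains a neuron that stays saturated and dissipates only $o(T)$. This forces the backpropagated error to be nearly orthogonal, on average, to every half-space.

\section{Discussion and future directions}\label{sec:discussion}

We have replaced the convergence hypothesis of \cite{WKM} by a boundedness condition in two settings, and we have removed it altogether for two layers with heavy tails. Three questions remain.

\textbf{Gaussian initialization with general data.} Proposition \ref{prop:escape} reduces this case, for bounded trajectories, to finiteness of length. Our proof of Proposition \ref{prop:KL} uses finitely many inputs in an essential way.

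\textbf{Ruling out blow-up.} Proposition \ref{prop:example} uses identical neurons in the second layer. We do not know whether a similar failure can occur for $\tanh$ networks with a centered initialization, or for two layers with a Gaussian one.

\textbf{Explicit rates and finite width.} The constants in Theorem \ref{thm:finite} are not explicit. For sub-Gaussian i.i.d.\ initializations, \cite[Theorems 5.1 and 5.2]{WKM} relate \eqref{eq:ode} to the finite-width algorithm over bounded times. For shallow networks without momentum, fast decay of the mean-field risk yields approximation bounds that are uniform in time \cite{GB}. Part (iii) suggests looking for such bounds with momentum.

\begin{thebibliography}{99}\small
\bibitem{Bach} F. Bach. Breaking the curse of dimensionality with convex neural networks. \emph{JMLR}, 2017.
\bibitem{BBJ} P. B\'egout, J. Bolte, M. A. Jendoubi. On damped second-order gradient systems. \emph{J. Differential Equations}, 2015.
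\bibitem{CVB} Z. Chen, E. Vanden-Eijnden, J. Bruna. A functional-space mean-field theory of partially-trained three-layer neural networks. \emph{JMLR}, 2026.
\bibitem{CB} L. Chizat, F. Bach. On the global convergence of gradient descent for over-parameterized models using optimal transport. \emph{NeurIPS}, 2018.
\bibitem{CCCF} L. Chizat, M. Colombo, R. Colombo, X. Fern\'andez-Real. Quantitative convergence of Wasserstein gradient flows of kernel mean discrepancies. arXiv:2603.01977.
\bibitem{Cyb} G. Cybenko. Approximation by superpositions of a sigmoidal function. \emph{Math. Control Signals Systems}, 1989.
\bibitem{DM} L. van den Dries, C. Miller. Geometric categories and o-minimal structures. \emph{Duke Math. J.}, 1996.
\bibitem{GB} M. Glasgow, J. Bruna. Uniform-in-time weak propagation-of-chaos in shallow neural networks. arXiv:2605.22010.
\bibitem{HJ} A. Haraux, M. A. Jendoubi. Convergence of solutions of second-order gradient-like systems with analytic nonlinearities. \emph{J. Differential Equations}, 1998.
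\bibitem{HY} C. Huan, H. Yuan. A mean-field analysis of multi-head self-attention under cross-entropy training. arXiv:2606.10469.
\bibitem{Iso} N. Isobe. A convergence result of a continuous model of deep learning via a \L ojasiewicz--Simon inequality. arXiv:2311.15365.
\bibitem{KGDJ} J. Kranz, D. Gallon, S. Dereich, A. Jentzen. SAD neural networks: Divergent gradient flows and asymptotic optimality via o-minimal structures. \emph{NeurIPS}, 2025.
\bibitem{KCH} W. Krichene, K. F. Caluya, A. Halder. Global convergence of second-order dynamics in two-layer neural networks. Preprint, 2020.
\bibitem{Kur} K. Kurdyka. On gradients of functions definable in o-minimal structures. \emph{Ann. Inst. Fourier}, 1998.
\bibitem{LT} J. Lindenstrauss, L. Tzafriri. \emph{Classical Banach Spaces I}. Springer, 1977.
\bibitem{MMN} S. Mei, A. Montanari, P.-M. Nguyen. A mean field view of the landscape of two-layer neural networks. \emph{PNAS}, 2018.
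\bibitem{NP} P.-M. Nguyen, H. T. Pham. A rigorous framework for the mean field limit of multilayer neural networks. arXiv:2001.11443.
\bibitem{PPP} R. Petit, C. Poon, G. Peyr\'e. On the global convergence of gradient flow for wide shallow models beyond homogeneous nonlinearities. arXiv:2605.10775.
\bibitem{PN} H. T. Pham, P.-M. Nguyen. Global convergence of three-layer neural networks in the mean field regime. \emph{ICLR}, 2021.
\bibitem{Ric} H. Richter. Parameterfreie Absch\"atzung und Realisierung von Erwartungswerten. \emph{Bl\"atter der DGVFM}, 1957.
\bibitem{Wil} A. J. Wilkie. Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function. \emph{J. Amer. Math. Soc.}, 1996.
\bibitem{Woj} S. Wojtowytsch. On the convergence of gradient descent training for two-layer ReLU-networks in the mean field regime. arXiv:2005.13530.
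\bibitem{WKM} D. Wu, V. Kungurtsev, M. Mondelli. Mean-field analysis for heavy ball methods: Dropout-stability, connectivity, and global convergence. arXiv:2210.06819.
\bibitem{ZP} S. Y. Zhang, G. Peyr\'e. Global exponential convergence of two-layer linear network training. arXiv:2610.09356.
\end{thebibliography}

\appendix

\paragraph{Organization of the appendix.} Appendix \ref{app:apriori} collects estimates used throughout. Appendices \ref{app:KL} and \ref{app:escape} prove Propositions \ref{prop:KL} and \ref{prop:escape}. Appendices \ref{app:finite} and \ref{app:heavy} prove Theorems \ref{thm:finite} and \ref{thm:heavy}. Appendix \ref{app:tech} states the classical results that we quote. A constant $C$ may depend on the problem and on the assumed bounds, but never on the time, the input or the neuron.

\section{A-priori estimates}\label{app:apriori}

\subsection{Well-posedness and energy}

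The map $U\mapsto G(W(0)+U)$ is Lipschitz on bounded subsets of the Banach space of bounded measurable triples with the supremum norm. So \eqref{eq:ode} has a unique local solution, defined at every neuron. For $\tau=1$ we have $\dot W(t)=-\int_0^te^{-\gamma(t-s)}G(W(s))\,ds$. Hence, for either value of $\tau$, for each component and in any norm,
\begin{equation}\label{eq:speed}
|\dot W(t)|\le\gamma^{-1}\sup_{s\le t}|G(W(s))|,\qquad \int_0^t|\dot W|\,ds\le\gamma^{-1}\int_0^t|G(W(s))|\,ds .
\end{equation}
Moreover, with $\bar e=\sup_x|e(x)|\le K$,
\begin{equation}\label{eq:triangular}
|G_3|\le C\bar e,\qquad |G_2|\le C\bar e\,\sup|w_3|,\qquad |G_1|\le C\bar e\,\sup|w_3|\,\sup|w_2| .
\end{equation}
Applying these bounds to $w_3$, $w_2$ and $w_1$ in turn shows that $W(t)-W(0)$ is uniformly bounded on bounded time intervals. The solution is therefore global.

The energy $\cE=\cR(W)+\frac\tau2\|\dot W\|_2^2$ satisfies $\dot\cE=-\gamma\|\dot W\|_2^2$. It decreases to a limit $\cE_\infty\ge\cR^*$. Since $\cR^*\le\cR\le\cE$, the risk tends to $\cR^*$ as soon as $\cE_\infty\le\cR^*$. For integers $n\ge0$, put
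\[
d_n=\Big(\int_n^{n+1}\|\dot W\|_2^2\,dt\Big)^{1/2},\qquad \chi_n(t)=6(t-n)(n+1-t),
\]
and pick $t_n\in[n,n+1]$ with $\|\dot W(t_n)\|_2\le d_n$. Then
\begin{equation}\label{eq:windows}
\sum_nd_n^2<\infty,\qquad \cR(W(t_n))\to\cE_\infty,\qquad \|W(t)-W(t_n)\|_2\le d_n\quad\text{for }t\in[n,n+1].
\end{equation}
The weight $\chi_n$ has integral one on $[n,n+1]$ and vanishes at the endpoints. Integration by parts gives, at every neuron,
\begin{equation}\label{eq:parts}
\int_n^{n+1}\chi_n\,G(W(t))\,dt=\int_n^{n+1}(\tau\chi_n'-\gamma\chi_n)\,\dot W\,dt .
\end{equation}

\subsection{Lipschitz continuity}

\begin{lemma}\label{lem:lip}
Assume (A1), and let $\Delta$ denote the difference of a quantity between two networks.
\begin{enumerate}[label=(\roman*)]
\item If $\|w_2\|_2,\|w_3\|_2\le M$ for both, then $|\Delta f(x)|+\|\Delta\delta(x,\cdot)\|_1\le C\|\Delta W\|_2$.
\item If $\|w_2\|_4,\|w_3\|_4\le M$ for both, then $\|\Delta\delta(x,\cdot)\|_{4/3}+\|\Delta G\|_{4/3}\le C\|\Delta W\|_2$.
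\end{enumerate}
\end{lemma}

\begin{proof}
Fix $x$. From the definitions,
\begin{align*}
|\Delta H(c_2)|&\le K\|\Delta w_2(\cdot,c_2)\|_2+K^2\|w_2(\cdot,c_2)\|_2\|\Delta w_1\|_2,\\
|\Delta f|&\le K\|\Delta w_3\|_2+K\|w_3\|_2\|\Delta H\|_2,\\
|\Delta\delta|&\le C\big(|\Delta w_3|+|w_3||\Delta f|+|w_3||\Delta H|\big).
\end{align*}
The first line gives $\|\Delta H\|_2\le C\|\Delta W\|_2$. Part (i) follows by Cauchy--Schwarz. The bound on $\Delta\delta$ in (ii) follows from H\"older's inequality $\|ab\|_{4/3}\le\|a\|_4\|b\|_2$. In case (ii) we also have $|B(c_1)|\le C\|w_2(c_1,\cdot)\|_4$ and
\[
|\Delta B(c_1)|\le C\|\Delta w_2(c_1,\cdot)\|_2+\|w_2(c_1,\cdot)\|_4\|\Delta\delta\|_{4/3}.
\]
Thus $\|B\|_4\le C$ and $\|\Delta B\|_2\le C\|\Delta W\|_2$. We conclude by applying the same H\"older inequality to
\begin{gather*}
|\Delta G_1|\le C\,\E_x\big[|\Delta B|+|B||\Delta w_1|\big],\qquad |\Delta G_2|\le C\,\E_x\big[|\Delta\delta|+|\delta||\Delta w_1|\big],\\
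|\Delta G_3|\le C\,\E_x\big[|\Delta f|+|\Delta H|\big].\qedhere
\end{gather*}
\end{proof}

\subsection{Saturated neurons}

Call $v\in\R^D$ \emph{regular} if $v^Tx\ne0$ almost surely. For such $v$, let $\sat_v(x)=\lim_{r\to\infty}\sigma_1(rv^Tx)\in\{\sigma_+,\sigma_-\}$. The density statement below follows the argument of Cybenko \cite{Cyb}.

\begin{lemma}\label{lem:dense}
Assume (A1) and (A3). The functions $\sat_v$ have dense span in $L^2(\cD_x)$. If a network has $w_2,w_3\in L^2$, $\|w_3\|_1>0$ and $\E_x[\delta(x,\cdot)\sat_v(x)]=0$ for every regular $v$, then $e=0$ almost surely and $\cR(W)=\cR^*$.
\end{lemma}

\begin{proof}
Suppose first that the last coordinate of $x$ is $1$, and let $q$ be orthogonal to every $\sat_v$. Taking $v=\pm(0,\dots,0,1)$ gives $\E q=0$, so $\E[q\,1\{v^Tx>0\}]=0$ for every regular $v$. For each $u$, the vector $u-(0,\dots,0,\theta)$ is regular for all but countably many $\theta$. Hence every one-dimensional projection of the signed measure $q\,d\cD_x$ vanishes. So does its Fourier transform, and $q=0$.

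In the other case of (A3), choose $v$ orthogonal to the input $x_i$ and to no other input. For small $\epsilon>0$, the function $\sat_{v+\epsilon x_i}-\sat_{v-\epsilon x_i}$ is a nonzero multiple of the indicator of $x_i$.

For the last claim, the map $q\mapsto\E_x[\delta q]$ is continuous from $L^2(\cD_x)$ to $L^1(\PP_2)$, so it vanishes identically. Taking $q=e$ gives $w_3\,\E_x[e^2\sigma_2'(H)]=0$. Since $\sigma_2'$ has a constant strict sign, $e=0$. By convexity, $f(x)$ then minimizes the conditional risk for almost every $x$.
\end{proof}

\begin{lemma}\label{lem:nondeg}
Under Assumption \ref{ass:main}, we have $\liminf_{t\to\infty}\|w_3(t)\|_1>0$.
\end{lemma}

\begin{proof}
Only three layers need an argument. If $\cE_\infty=\cE(0)$, the trajectory is constant and the claim is part of (A2). Otherwise $\cE_\infty<\cE(0)\le\cR_0$. The claim then follows from $K^2\|w_3(t)\|_1\ge\cR_0-\cR(W(t))\ge\cR_0-\cE(t)$.
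\end{proof}

\section{The Kurdyka--\L ojasiewicz inequality}\label{app:KL}

Let $n_*=2N^2+N+3$. A \emph{reduced network} is a network whose hidden layers have $n_*$ neurons each, carrying positive masses $(\mu_j)$ and $(\nu_k)$ that sum to one.

\begin{lemma}\label{lem:reduce}
Assume (A1), with $N$ inputs, and let $\|W\|_p\le M$ for some $2\le p<\infty$. There is a reduced network $W'$ with the same predictions at $x_1,\dots,x_N$, with $\|G(W')\|_{4/3}=\|G(W)\|_{4/3}$, and with $\|W'\|_p\le(N+1)^2M$.
\end{lemma}

\begin{proof}
Write $\phi_i=\sigma_1(w_1^Tx_i)$ and $\delta_i=\delta(x_i,\cdot)$, and let $p'$ be the conjugate exponent. For two layers, only Step 2 is needed.

\emph{Step 1: finite rank.} Apply Lemma \ref{lem:auerbach} to the span of the $\phi_i$ in $L^{p'}(\PP_1)$. It gives unit vectors $\psi_l\in L^{p'}$ and $\zeta_l\in L^p$. The operator $\Pi_1u=\sum_l\E_1[u\psi_l]\zeta_l$ on $L^p(\PP_1)$ has rank and norm at most $N$, and $\E_1[(u-\Pi_1u)\phi_i]=0$. Define $\Pi_2$ in the same way from the $\delta_i\in L^{p'}(\PP_2)$. Let each operator act on its own variable in $L^p(\PP_1\times\PP_2)$. By Fubini's theorem they commute and keep their norm bounds. Replace $w_2$ by
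\[
w_2-(I-\Pi_1)(I-\Pi_2)w_2=\Pi_1w_2+\Pi_2(I-\Pi_1)w_2 .
\]
This leaves $\E_1[w_2\phi_i]$ and $\E_2[w_2\delta_i]$ unchanged. Hence $H,f,e,\delta,B$ and $G$ are unchanged almost everywhere. The norm of $w_2$ grows by a factor of at most $N^2+2N$. We now have $w_2=\sum_{l\le2N}\alpha_l(c_1)\beta_l(c_2)$ with $\alpha_l,\beta_l\in L^p$. We fix representatives of these functions and define all other quantities pointwise by their formulas.

\emph{Step 2: the first hidden layer.} By Lemma \ref{lem:richter}, replace $\PP_1$ by a measure with at most $n_*$ atoms that preserves the integrals of
\[
\alpha_l\phi_i,\qquad |w_1|^p+\E_2|w_2|^p,\qquad |G_1|^{4/3}+\E_2|G_2|^{4/3}.
\]
Then $H(x_i,c_2)=\sum_l\beta_l(c_2)\E_1[\alpha_l\phi_i]$ is unchanged. So are $f,\delta,B$ and $G$ as functions, and the last two integrals preserve the two norms.

\emph{Step 3: the second hidden layer.} In the same way, replace $\PP_2$ while preserving the integrals of the $2N^2+N+2$ functions
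\[
\beta_l\delta_i,\qquad w_3\sigma_2(H(x_i,\cdot)),\qquad |w_3|^p+\E_1|w_2|^p,\qquad |G_3|^{4/3}+\E_1|G_2|^{4/3}.
\]
The second family preserves $f$, and hence $e$ and $\delta$. The first then preserves $B$. Again $G$ and the two norms are unchanged. Finally, split atoms so that there are exactly $n_*$ in each layer.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:KL}]
By decreasing $p$ and enlarging $M$, we may assume that $p>4$ is rational. Let $S$ be the set of reduced networks with $\|W\|_p\le M':=(N+1)^2M$, parametrized by their masses and weights. By Lemma \ref{lem:reduce}, it suffices to prove the inequality on $S$. The set $S$ and the functions $\cR$ and $\|G\|_{4/3}$ on it are definable. We use Lemma \ref{lem:omin} repeatedly, shrinking $s_0$ when needed.

For small $s_0$, either $\cR$ takes no value in $(\ell,\ell+s_0)$ on $S$, and there is nothing to prove, or it takes all of them. In the latter case, let
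\[
\varphi(s)=\inf\{\|G(\xi)\|_{4/3}:\ \xi\in S,\ \cR(\xi)=\ell+s\},\qquad 0<s<s_0 .
\]
We may assume that $\varphi$ is either positive or identically zero. Put $\bar\varphi=2\varphi$ in the first case and $\bar\varphi(s)=s$ in the second. There is a definable $C^1$ curve $\xi(s)\in S$ with $\cR(\xi(s))=\ell+s$ and $\|G(\xi(s))\|_{4/3}\le\bar\varphi(s)$.

To each scalar weight $u$ we attach two numbers $0<m_u\le\lambda_u\le1$:
\[
(m_u,\lambda_u)=
\begin{cases}
(\mu_j,\,1)&\text{if $u$ is a coordinate of }w_1(j),\\
(\mu_j\nu_k,\,\mu_j)&\text{if }u=w_2(j,k),\\
(\nu_k,\,\nu_k)&\text{if }u=w_3(k).
\end{cases}
\]
Then $\partial\cR/\partial u=m_uG_u$, where $G_u$ is the corresponding entry of $G$. The risk depends on $\mu,\nu,w_2,w_3$ only through the products $\mu_jw_2(j,k)$ and $\nu_kw_3(k)$. Differentiating along the curve therefore gives
\begin{equation}\label{eq:chain}
1=\sum_um_uG_u\Big(u'+u\frac{\lambda_u'}{\lambda_u}\Big)\le\bar\varphi(s)\,Z(s),\qquad Z:=\sum_um_u^{1/4}\Big|u'+u\frac{\lambda_u'}{\lambda_u}\Big|,
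\end{equation}
where we used $m_u^{3/4}|G_u|\le\|G\|_{4/3}$.

We claim that $Z$ is integrable near $0$. Let $\kappa=1/4-1/p>0$ and $z_u=m_u^{1/p}u$, so that $|z_u|\le M'$. Then
\[
m_u^{1/4}\Big|u'+u\frac{\lambda_u'}{\lambda_u}\Big|
=m_u^\kappa\Big|z_u'-\frac{z_u}{p}\frac{m_u'}{m_u}+z_u\frac{\lambda_u'}{\lambda_u}\Big|
\le|z_u'|+\frac{M'}{\kappa}\Big(|(m_u^\kappa)'|+|(\lambda_u^\kappa)'|\Big).
\]
The functions $z_u$, $m_u^\kappa$ and $\lambda_u^\kappa$ are bounded and definable. They are monotone near $0$, so their derivatives are integrable there. This proves the claim.

By \eqref{eq:chain}, $1/\bar\varphi$ is integrable near $0$. This excludes $\bar\varphi(s)=s$, so $\varphi>0$ and $1/\varphi$ is integrable. Finally, $1/\varphi$ is monotone near $0$. If it is non-increasing, take $h=1/\varphi$. Otherwise it is bounded near $0$, and a constant $h$ works.
\end{proof}

\section{Optimality of trajectories of finite length}\label{app:escape}

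For a first-layer neuron $c_1$, write $w(t)=w_1(t,c_1)$ for its incoming weights and $b(t)=w_2(t,c_1,\cdot)$ for its outgoing weights. Let $g_t(u)=\E_x[\delta_t(x,\cdot)\sigma_1(u^Tx)]$. Both $b(t)$ and $g_t(u)$ are functions on $\Omega_2$, and their norms and inner products refer to $\PP_2$. The equations of this neuron read
\begin{equation}\label{eq:neuron}
\tau\ddot b+\gamma\dot b=-g_t(w),\qquad \tau\ddot w+\gamma\dot w=-\nabla_w\langle b,g_t(w)\rangle .
\end{equation}

\begin{proof}[Proof of Proposition \ref{prop:escape}]
Let $\eta(t)=\|\dot W(t)\|_2$. By Fatou's lemma, $w_2(\infty)$ and $w_3(\infty)$ obey the same $L^4$ bounds as the trajectory. Lemma \ref{lem:lip} gives $\cR(W(t))\to\cR(W(\infty))$ and $\sup_x\|\delta_t(x,\cdot)-\delta_\infty(x,\cdot)\|_1\to0$. It also gives
\begin{equation}\label{eq:gvar}
\sup_u\|g_t(u)-g_s(u)\|_{4/3}\le C\int_s^t\eta,\qquad s\le t .
\end{equation}
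Since $\|g_t(u)\|_4\le C$, the bound \eqref{eq:speed} yields $\|\dot b(t)\|_4\le C$ and $\|b(t)\|_4\le C(1+t)$ for every neuron.

\emph{Step 1: a monotonicity formula.} Fix a neuron and set
\[
V(t)=\langle b(t),g_t(w(t))\rangle,\qquad I(t)=\int_0^t\|\dot b\|_2^2,\qquad J(t)=\int_0^tI,\qquad Q(t)=1+\int_0^t(1+s)\eta(s)\,ds .
\]
The function $V$ is locally Lipschitz. By \eqref{eq:gvar} and H\"older's inequality, the explicit dependence of $g_t$ on time contributes at most $C(1+t)\eta(t)$ to its derivative. Hence \eqref{eq:neuron} gives, for almost every $t$,
\[
\frac{d}{dt}\Big[V+\frac\tau2\big(\|\dot b\|_2^2+|\dot w|^2\big)\Big]\le-\gamma\|\dot b\|_2^2+C(1+t)\eta(t).
\]
The bracket is at most $C$ at time $0$, so $-V\ge\gamma I-CQ$. Next,
\[
\frac{d}{dt}\Big[\tau\langle b,\dot b\rangle+\frac\gamma2\|b\|_2^2\Big]=\tau\|\dot b\|_2^2-V\ge\gamma I-CQ .
\]
We integrate this inequality, using that $Q\ge1$ is non-decreasing and that $|\langle b,\dot b\rangle|\le C(1+t)$. For $t\ge1$, we obtain $\|b(t)\|_2^2\ge2J(t)-CtQ(t)$. On the other hand, Cauchy--Schwarz gives
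\[
\|b(t)\|_2^2\le\|b(t)-b(0)\|_2^2+Ct\le tI(t)+Ct .
\]
Since $J'=I$, the two bounds combine to
\begin{equation}\label{eq:mono}
\frac{d}{dt}\frac{J(t)}{t^2}=\frac{tI(t)-2J(t)}{t^3}\ge-C\,\frac{Q(t)}{t^2},\qquad t\ge1 .
\end{equation}
The right side does not depend on the neuron. It is integrable, because $\int_1^\infty Q/t^2\,dt\le1+2\int_0^\infty\eta$ by Fubini's theorem.

\emph{Step 2: a bound that is uniform over the neurons.} The energy identity gives $\E_1I(\infty)<\infty$. So, for almost every neuron, $J(t)/t^2\to0$. For such a neuron and $T\ge1$, integrating \eqref{eq:mono} from $2T$ to $\infty$ gives
\[
\frac{I(T)}{T}\le\frac{J(2T)}{T^2}\le4C\int_{2T}^\infty\frac{Q(t)}{t^2}\,dt .
\]
By \eqref{eq:neuron}, $\int_0^Tg_t(w(t))\,dt=-\tau\dot b(T)-\gamma(b(T)-b(0))$, which has $L^2$ norm at most $C+\gamma\sqrt{TI(T)}$. Hence there is a function $\epsilon(T)\to0$ such that, for almost every neuron,
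\begin{equation}\label{eq:avg}
\Big\|\frac1T\int_0^Tg_t(w(t))\,dt\Big\|_1\le\epsilon(T)\qquad\text{for all }T\ge1 .
\end{equation}

\emph{Step 3: saturated neurons.} Fix $T$ and a regular $v$. By full support, for every integer $k$ there is a neuron that satisfies \eqref{eq:avg} and has $|w(0)-kv|\le1$. Its displacement up to time $T$ is bounded independently of $k$, by Appendix \ref{app:apriori}. Thus $\sigma_1(w(t)^Tx)\to\sat_v(x)$ as $k\to\infty$, for every $t\le T$ and almost every $x$. By dominated convergence,
\[
\Big\|\frac1T\int_0^T\E_x[\delta_t(x,\cdot)\sat_v(x)]\,dt\Big\|_1\le\epsilon(T).
\]
Letting $T\to\infty$ gives $\E_x[\delta_\infty\sat_v]=0$. Lemmas \ref{lem:nondeg} and \ref{lem:dense} now give $\cR(W(\infty))=\cR^*$.
\end{proof}

\section{Proof of Theorem \ref{thm:finite}}\label{app:finite}

\begin{proof}[Proof of (i) and (ii)]
By \eqref{eq:parts}, the $\chi_n$-average of $G(W(t))$ has $L^2$ norm at most $Cd_n$. By \eqref{eq:windows} and Lemma \ref{lem:lip}, it differs from $G(W(t_n))$ by at most $Cd_n$ in $L^{4/3}$. With $a_n=\cE(n)-\cE_\infty$, we therefore have
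\begin{equation}\label{eq:disc}
\|G(W(t_n))\|_{4/3}\le Cd_n,\qquad a_n-a_{n+1}=\gamma d_n^2,\qquad a_{n+1}-\tfrac12d_n^2\le\cR(W(t_n))-\cE_\infty\le a_n .
\end{equation}
If some $a_n$ is zero, the trajectory is eventually constant. Otherwise, take $h$ and $s_0$ from Proposition \ref{prop:KL} with $\ell=\cE_\infty$, and let $n$ be so large that $a_n<s_0$. There are two cases.
\begin{itemize}
\item If $(\gamma+\frac12)d_n^2\ge a_n/2$, then $1\le Cd_na_n^{-1/2}$.
\item If not, \eqref{eq:disc} gives $\cR(W(t_n))-\cE_\infty\ge a_n/2$, and so $1\le Cd_nh(a_n/2)$.
\end{itemize}
The function $\bar h(s)=s^{-1/2}+h(s/2)$ is non-increasing and integrable on $(0,s_0)$. In both cases,
\[
d_n\le Cd_n^2\,\bar h(a_n)\le\frac C\gamma\int_{a_{n+1}}^{a_n}\bar h(s)\,ds .
\]
Summing over $n$ gives $\int_0^\infty\|\dot W\|_2\,dt\le\sum_nd_n<\infty$. This is (i), and (ii) follows from Proposition \ref{prop:escape}.
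\end{proof}

\begin{proof}[Proof of (iii)]
Let $F$ map the weights of an ordinary network of width $n_*$ to its predictions:
\[
F(W)=\Big(\sum_kw_3(k)\,\sigma_2\Big(\sum_jw_2(j,k)\,\sigma_1(w_1(j)^Tx_i)\Big)\Big)_{i\le N}.
\]
For two layers, only the inner sum is present. Let $Y\subset\R^N$ be the set of values of $F$ at points where its differential is not onto. Such a point is also critical for the restriction of $F$ to any submanifold through it. By Lemma \ref{lem:omin}(d) and Sard's theorem, $Y$ is null. Assume that the label vector is not in $Y$.

Let $\pi_i>0$ be the probability of $x_i$. For $q\in\R^N$, let $G^q(W)$ be the gradient of $\sum_iq_if(x_i)$, obtained by replacing $e(x_i)$ with $q_i/\pi_i$ in the backward pass. It is linear in $q$. The proofs of Lemmas \ref{lem:lip} and \ref{lem:reduce} apply to $G^q$ without change, uniformly over $|q|\le1$.

By (ii), $W(\infty)$ interpolates the labels. Suppose that $G^q(W(\infty))=0$ for some $q\ne0$. Lemma \ref{lem:reduce} then gives an interpolating reduced network with $G^q=0$. Absorbing its masses into the outgoing weights shows that the label vector is in $Y$, a contradiction. Hence $\min_{|q|=1}\|G^q(W(\infty))\|_{4/3}>0$.

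By Lemma \ref{lem:lip}, it follows that $|q|\le C\|G^q(W(t))\|_{4/3}$ for all $q$ and all large $t$. Take $q_i=\pi_ie_t(x_i)$. For large $t$ the residuals lie in the quadratic region of the loss, so $\cR(W(t))\le C\|G(W(t))\|_{4/3}^2$. Here $\cE_\infty=0$ by \eqref{eq:windows}, and \eqref{eq:disc} gives $a_{n+1}\le Cd_n^2=(C/\gamma)(a_n-a_{n+1})$ for large $n$. Thus $a_n$ decays geometrically, and $\cR(W(t))\le a_{\lfloor t\rfloor}$.
\end{proof}

It remains to justify the converse stated after the theorem. For the Huber loss, $\max_i|e_t(x_i)|\le C\sqrt{\cR(W(t))}$. If this is integrable in time, then \eqref{eq:speed} and \eqref{eq:triangular} bound the displacements of $w_3$, $w_2$ and $w_1$ in turn, uniformly over times and neurons. If $w_1(0)\in L^p$, this gives \eqref{eq:bounded}.

\section{Proof of Theorem \ref{thm:heavy}}\label{app:heavy}

We use the notation of \eqref{eq:neuron}. Note that $\cR^*$ is also the infimum of the risk over bounded predictors. To see this, replace a predictor $\hat f$ of finite risk by $\hat f\,1\{|\hat f|\le L\}$ and use dominated convergence.

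\subsection{Neurons that stay saturated}

Let $A(c_1)=\int_0^\infty(\|\dot b\|_2^2+|\dot w|^2)\,dt$. The energy identity gives $\E_1A<\infty$. For each integer $k\ge1$, we therefore have
\[
\sum_{T=1}^\infty\PP_1(A>T/k^2)<\infty,\qquad\text{whereas}\qquad\sum_{T=1}^\infty\bar\rho(|u|>T)=\infty .
\]
Let $\theta_k>0$ be the uniform probability of a cap of radius $1/k$ on the unit sphere. Comparing the two series, we find an integer $T_k\ge k$ such that
\[
\PP_1(A>T_k/k^2)<\alpha\,\theta_k\,\bar\rho(|u|>T_k).
\]
Consequently, for every regular unit vector $v$ there is a neuron $(w^k,b^k)$ with
\begin{equation}\label{eq:select}
A\le T_k/k^2,\qquad r_k:=|w^k(0)|>T_k,\qquad |w^k(0)/r_k-v|\le1/k .
\end{equation}
For $t\le T_k$, Cauchy--Schwarz gives $|w^k(t)-w^k(0)|\le T_k/k$, so $|w^k(t)/r_k-v|\le2/k$. Since $r_k\to\infty$, dominated convergence gives
\begin{equation}\label{eq:omega}
\omega_k:=\sup_{t\le T_k}\E_x\big|\sigma_1(w^k(t)^Tx)-\sat_v(x)\big|\longrightarrow0 .
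\end{equation}
The times $T_k$ do not depend on $v$.

\subsection{Two-layer networks}

Here $\delta=e$ and $g_t$ are bounded, and so is $\dot b$. Integrating \eqref{eq:neuron} and using \eqref{eq:select} gives $|\int_0^{T_k}g_t(w^k(t))\,dt|\le C+\gamma T_k/k$. Together with \eqref{eq:omega}, this yields
\begin{equation}\label{eq:weak2}
\frac1{T_k}\int_0^{T_k}\E_x[e_t\hat f]\,dt\longrightarrow0\qquad\text{for every $\hat f$ in the span of the }\sat_v .
\end{equation}
Since $f$ is linear in $w_2$,
\[
\E_x[e_tf_t]=\E_1[w_2G_2]=\tau\|\dot w_2\|_2^2-\frac d{dt}\Big[\tau\,\E_1[w_2\dot w_2]+\frac\gamma2\|w_2\|_2^2\Big].
\]
The bracket is at least $-\tau\|\dot w_2\|_2^2/(2\gamma)\ge-\cE(0)/\gamma$, and $\|\dot w_2\|_2^2$ is integrable in time. Hence $\int_0^T\E_x[e_tf_t]\,dt\le C$ for all $T$.

By convexity, $\cR(W(t))\le\E R(y,\hat f(x))+\E_x[e_t(f_t-\hat f)]$. We average over $[0,T_k]$ and let $k\to\infty$. The left side tends to $\cE_\infty$, because the kinetic energy is integrable in time. By \eqref{eq:weak2}, we obtain $\cE_\infty\le\E R(y,\hat f(x))$. The risk is Lipschitz on $L^2(\cD_x)$, so Lemma \ref{lem:dense} extends this to all bounded $\hat f$. Thus $\cE_\infty\le\cR^*$, which proves (i).\qed

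\subsection{Three-layer networks}

\begin{lemma}\label{lem:compact}
Assume (A1) and (A3). The functions $e$ of the three-layer networks with $\|w_2\|_2,\|w_3\|_2\le M$ form a totally bounded subset of $L^2(\cD_x)$.
\end{lemma}

\begin{proof}
Every sequence $u_j\in\R^D$ has a subsequence along which $u_j^Tx$ converges in $[-\infty,\infty]$ for all $x$. This is clear for bounded sequences. Otherwise, pass to a subsequence with $|u_j|\to\infty$ and $u_j/|u_j|\to v$. This settles all $x\notin v^\perp$, and induction on the dimension settles $v^\perp$. As $\sigma_1$ is bounded and has limits at $\pm\infty$, the functions $\sigma_1(u^Tx)$ form a relatively compact subset of $L^2(\cD_x)$. Its closed symmetric convex hull $\mathcal K$ is therefore compact.

Fix $L>0$. If $\E_1|w_2(\cdot,c_2)|\le L$, then $H(\cdot,c_2)\in L\mathcal K$. The contribution of these $c_2$ to $f$ lies in $M$ times the closed symmetric convex hull of $\sigma_2(L\mathcal K)$, which is again compact. The other $c_2$ have probability at most $M^2/L^2$, so they contribute at most $KM^2/L$. Since $L$ is arbitrary, the predictors $f$ form a totally bounded set. Finally, $f\mapsto e$ is Lipschitz.
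\end{proof}

We now prove (ii). Let $M$ bound the $L^2$ norms of $w_2(t)$ and $w_3(t)$. Fix a regular unit vector $v$, and apply the second component of \eqref{eq:parts} to the neuron $(w^k,b^k)$. By Lemma \ref{lem:lip}(i), \eqref{eq:windows} and \eqref{eq:omega}, for $n<T_k$,
\[
\big\|\E_x[\delta_{t_n}\sat_v]\big\|_1\le C\Big(\int_n^{n+1}\|\dot b^k\|_2^2\,dt\Big)^{1/2}+Cd_n+C\omega_k .
\]
By \eqref{eq:select}, the average of the first term over $n<T_k$ is at most $C/k$. Also $d_n\to0$. Hence
\[
\frac1{T_k}\sum_{n<T_k}\big\|\E_x[\delta_{t_n}q]\big\|_1\longrightarrow0
\]
for $q=\sat_v$. Since $\|\E_x[\delta_tq]\|_1\le C\|q\|_2$, Lemma \ref{lem:dense} extends this to every $q\in L^2(\cD_x)$. By Lemma \ref{lem:compact}, the functions $e_{t_n}$ are all within any given distance of a finite set, so we may even take $q=e_{t_n}$ in the $n$-th term. As $\sigma_2'$ has constant sign, this reads
\begin{equation}\label{eq:weighted}
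\frac1{T_k}\sum_{n<T_k}\E_x\Big[e_{t_n}(x)^2\;\E_2\big|w_3(t_n)\,\sigma_2'(H_{t_n}(x,\cdot))\big|\Big]\longrightarrow0 .
\end{equation}
We have $\|H(x,\cdot)\|_2\le KM$. By the Chebyshev and Cauchy--Schwarz inequalities, for every $L>0$,
\[
\E_2|w_3\sigma_2'(H(x,\cdot))|\ge\Big(\|w_3\|_1-\frac{KM^2}{L}\Big)\min_{|s|\le L}|\sigma_2'(s)| .
\]
By Lemma \ref{lem:nondeg}, for a large fixed $L$ this is bounded below by a positive constant, uniformly in $x$ and at all large times. So \eqref{eq:weighted} gives $\|e_{t_n}\|_2\to0$ along a sequence $n\to\infty$. For every bounded $\hat f$, convexity and $|f|\le KM$ give
\[
\cR(W(t_n))\le\E R(y,\hat f(x))+\|e_{t_n}\|_2\big(KM+\|\hat f\|_2\big).
\]
By \eqref{eq:windows}, we conclude that $\cE_\infty\le\cR^*$, which proves (ii).\qed

\section{Technical lemmas}\label{app:tech}

\begin{lemma}[O-minimality, see \cite{DM}]\label{lem:omin}
The following hold in any o-minimal expansion of the real field.
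\begin{enumerate}[label=(\alph*)]
\item Sets and functions obtained from definable ones by first-order formulas, such as derivatives and infima, are definable. A definable subset of $\R$ is a finite union of points and intervals.
\item A definable function $(0,s_0)\to\R$ is $C^1$ and monotone on $(0,s_1)$ for some $s_1>0$.
\item A definable family of nonempty sets has a definable selection.
\item For a definable $F:\R^a\to\R^b$ and any $k\ge1$, the space $\R^a$ is a finite union of $C^k$ submanifolds on each of which $F$ is $C^k$.
\end{enumerate}
\end{lemma}

\begin{lemma}[Carath\'eodory--Richter, \cite{Ric}]\label{lem:richter}
Given $k$ integrable real functions on a probability space, there is a probability measure carried by at most $k+1$ points of the space under which they have the same integrals.
\end{lemma}

\begin{lemma}[Auerbach's lemma, \cite{LT}, with the Hahn--Banach theorem]\label{lem:auerbach}
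A finite-dimensional subspace of a normed space $X$ has a basis of unit vectors $\psi_l$ for which there are unit functionals $\zeta_l\in X^*$ with $\zeta_l(\psi_l)=1$ and $\zeta_l(\psi_m)=0$ for $m\ne l$.
\end{lemma}

\end{document}
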